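# Bayesian Optimization for Distributionally Robust Chance-constrained Problems with Shrinking Ambiguity Sets: Exponential and Tower-type Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributionally robust chance-constrained (DRCC) problem, the user specifies a set of candidate distributions for the environment and may revise it as data arrive. The Bayesian optimization method of Inatsu, Takeno, Karasuyama and Takeuchi (2022) tolerates arbitrary revisions, but its bound on the number of trials is polynomial in the domain size. We show that this dependence is unavoidable, and we determine what can replace it when the set only shrinks. Let $\xi$ be the accuracy and $\delta$ the error probability. For the Gaussian kernel, one design, a grid of $J$ environments and fixed $\xi$, the optimal number of trials is $\min\{(J/\delta)^{2+o(1)},\exp(\delta^{-1+o(1)})\}$. The lower bound needs only a ball with a fixed center and a nonincreasing radius. For priors that can be learned at a polynomial rate, the best bound independent of the domain size is doubly exponential in $1/(\xi\delta)$. For priors that are learned more slowly, it is a tower of height $\Theta(1/(\xi\delta))$.

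## 1. Introduction

We study the optimization of expensive black-box functions of a design variable $x\in\mathcal X$ and an environmental variable $w\in\Omega$. Let $f$ be the objective function and $g$ the constraint function. Given a threshold $h$, a level $\alpha\in(0,1)$ and an *ambiguity set* $\mathcal A$ of distributions of $w$, the DRCC problem is

$$
\max_{x\in\mathcal X}\ \inf_{p\in\mathcal A}\mathbb E_{w\sim p}f(x,w)
\quad\text{subject to}\quad
\inf_{p\in\mathcal A}\mathbb P_{w\sim p}\big(g(x,w)>h\big)>\alpha .
$$

Inatsu et al. (2022) proposed a Bayesian optimization (BO) method for this problem under Gaussian process (GP) priors. In their formulation, the set $\mathcal A_t$ is a ball whose center and radius may change at every trial $t$. The answer must be accurate for the set in force when the algorithm stops. Their accuracy guarantee holds simultaneously for all $t$ and $\mathcal A_t$, and their termination proof places no restriction on the sequence of sets.

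The resulting bound is large. With $N=|\mathcal X\times\Omega|$, their Theorem 4.2 gives a number of trials of order at least $N^4\xi^{-8}\delta^{-4}$. In ordinary BO, the domain size enters only through a logarithm.

We ask whether the polynomial dependence on $N$ can be removed. The question is most natural when the sets only shrink, as happens when a user starts conservatively and lowers the radius whenever the problem looks infeasible. We show that a bound independent of $N$ then exists, but that it is necessarily exponential, doubly exponential or of tower type, depending on the prior.

Informally, a revision can put a settled answer back in doubt by making a better design feasible with probability about $\delta$. Under shrinking sets the optimal value only increases, so this can be repeated about $1/(\xi\delta)$ times. Each revision uses the precision already reached, and therefore the costs of successive revisions compound.

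### 1.1. Related Work

BO and level set estimation for threshold probabilities were studied by Iwazaki et al. (2020), and their distributionally robust version by Inatsu et al. (2021). Inatsu et al. (2024) and Inatsu (2025) gave upper bounds for general robustness measures that are fixed in advance. Kirschner et al. (2020) allowed a changing center and radius for the robust expectation without a constraint. Their regret bound is controlled by the information gain, so the effect found here does not arise in their problem.

We know of no published lower bound for the number of trials in the DRCC problem. The closest result is that of Jang et al. (2024), who showed that best arm identification under a Gaussian prior needs $\Omega(1/\delta)$ trials in expectation. Our setting also resembles Bayesian adaptive data analysis (Elder, 2016), since the party choosing the question knows no more than the party answering it.

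Several ideas in our proofs come from other areas. The upper bound applies the pigeonhole principle to a bounded monotone quantity, as in the regularity lemma, the finite convergence principle (Tao, 2007) and robust streaming (Ben-Eliezer et al., 2020). Gowers (1997) showed that the resulting tower is necessary for the regularity lemma. The use of a random shift to rule out near-ties in feasibility is familiar from smoothed analysis (Beier and Vöcking, 2006). Our Gaussian lower bound uses a discrete Kac–Rice argument and the standard stitching bound for repeated tests (see Howard et al., 2021).

### 1.2. Contribution

- For the Gaussian kernel, we exhibit a simple rule for lowering the radius under which every algorithm has error probability at least $(\log T)^{-1-o(1)}$ after $T$ trials, on a sufficiently fine grid. We also show that the optimal power of $|\Omega|$ in the number of trials is two.
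- We give an algorithm for all shrinking sets whose number of trials does not depend on $N$. It matches the Gaussian lower bound up to logarithmic factors in the exponent.
- We construct priors for which the doubly exponential and tower-type bounds of this algorithm are necessary, with the correct order $1/(\xi\delta)$ in the top exponent and in the height.
- We show that without the shrinking condition no bound independent of $N$ exists, even for the Gaussian kernel and $L_1$ balls.

## 2. Preliminary

The sets $\mathcal X$ and $\Omega$ are finite. A trial at $(x_t,w_t)$ returns $f(x_t,w_t)$ and $g(x_t,w_t)$, each with independent $\mathcal N(0,\sigma^2)$ noise. In the *simulator* setting the algorithm chooses both inputs. In the *uncontrollable* setting it chooses $x_t$, and $w_t$ is drawn independently from a fixed distribution.

For a nonempty set $\mathcal A$ of distributions and a function $\psi$ on $\mathcal X\times\Omega$, write

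$$
F_{\mathcal A}(x;\psi)=\inf_{p\in\mathcal A}\sum_w\psi(x,w)p(w),\qquad
G_{\mathcal A}(x;\psi)=\inf_{p\in\mathcal A}\sum_w\mathbf 1[\psi(x,w)>h]\,p(w).
$$

An *update rule* specifies $\mathcal A_t$ as a measurable function of the inputs and observations of the first $t$ trials. It has no other access to $f$ or $g$. We put $F_t=F_{\mathcal A_t}(\cdot\,;f)$ and $G_t=G_{\mathcal A_t}(\cdot\,;g)$, and call $x$ *feasible* at time $t$ if $G_t(x)>\alpha$. We distinguish three classes of rules.

- **Exogenous:** $\mathcal A_t$ does not use the observed values of $g$.
- **Nested:** $\mathcal A_{t+1}\subseteq\mathcal A_t$ for all $t$.
- **Arbitrary:** no restriction is imposed.

Fixed sets are exogenous. So are balls around the empirical distribution of $w$ with a predetermined radius.

### 2.1. Gaussian Process

The functions $f$ and $g$ are independent centered GPs with variances at most one. All probabilities include the draw of $f$ and $g$. We write $R=\mathbb E\|f\|_\infty$. The upper bounds use the following condition.

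**Assumption 2.1.** The reproducing kernel Hilbert space (RKHS) of $g$ contains a function $u$ of norm at most one with $u\ge\rho>0$ on $\mathcal X\times\Omega$.

For Gaussian and Matérn kernels on a fixed box, a section of the kernel is such a function. In that case $1/\rho$ and $R$ are bounded independently of $N$.

**Definition 2.1.** The *learning curve* $m(\eta)$ is the least $n$ for which $n$ trials, with controllable inputs fixed in advance, yield estimates $\hat f,\hat g$ satisfying

$$
\mathbb P\big(\max\{\|\hat f-f\|_\infty,\|\hat g-g\|_\infty\}>\eta\big)\le\eta .
$$

## 3. Proposed Method

Our method solves the problem for an earlier ambiguity set. It chooses the stopping time at random, so that the set is unlikely to have changed much in the meantime.

### 3.1. Conservative Solution

**Definition 3.1.** Given $\hat f$ and $\hat g$, let $\mathrm{Sol}(\mathcal A,\eta)$ be a maximizer of $F_{\mathcal A}(x;\hat f)$ among the designs with $G_{\mathcal A}(x;\hat g-\eta)>\alpha$. If there is no such design, it is the answer "no solution".

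### 3.2. Stopping Time

For $\xi,\delta\in(0,1)$, let $t_0=0$ and

$$
K=\Big\lceil\frac{12(2R+1)}{\xi\delta}\Big\rceil,\qquad
\eta_j=\frac{\rho}{K\sqrt{1+t_j/\sigma^2}},\qquad
t_{j+1}=t_j+m(\eta_j). \tag{3.1}
$$

**Algorithm 1: BO for nested ambiguity sets**

1. Draw $I$ uniformly from $\{0,\dots,K-1\}$.
2. For $j=0,\dots,I$, perform the $m(\eta_j)$ trials of Definition 2.1.
3. Compute $\hat f,\hat g$ from the last block of trials.
4. Stop at time $t_{I+1}$ and return $\mathrm{Sol}(\mathcal A_{t_I},\eta_I)$.

## 4. Theoretical Analysis

We use the accuracy criterion of Inatsu et al. (2022).

**Definition 4.1.** An algorithm has *budget* $T$ if it stops at a time $\tau\le T$. The answer "no solution" is correct if no design is feasible at time $\tau$. An answer $\hat x$ is correct if $G_\tau(\hat x)>\alpha-\xi$ and $F_\tau(\hat x)>F_\tau(x)-\xi$ for every feasible $x$.

In the lower bounds, the algorithm may be randomized, knows the prior and the update rule, and sees $\mathcal A_t$ before deciding whether to stop. All proofs are in Appendix A.

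We begin with the upper bounds. Parts (i) and (iii) serve as baselines for part (ii).

**Theorem 4.1.** Under Assumption 2.1, in either setting, error probability at most $\delta$ is achievable with the following budgets:

1. $t_1=m(\rho/K)$, for all exogenous rules;
2. $t_K$, for all nested rules, by Algorithm 1;
3. $m(\min\{\xi/3,\ \rho\delta/(2N)\})$, for all rules.

Part (ii) iterates the learning curve $K$ times. The next results show that this iteration is needed.

We call the following instance the *grid problem*. There is a single design, which we omit from the notation, $\Omega=\{0,1/J,\dots,1\}$, and $\xi<\alpha$. The kernel $k$ of $g$ is stationary on $\mathbb R$, with unit variance, a continuous positive spectral density and $C^1$ sample paths. Gaussian kernels and Matérn kernels with $\nu>1$ qualify.

For $b\in\Omega$, let $\mathcal A(b)$ consist of all distributions on $\Omega\cap[0,b]$. This is the $\infty$-Wasserstein ball of radius $b+1/(2J)$ around the point mass at $0$. Let $Q_t(b)$ be the posterior probability that the design is feasible for $\mathcal A(b)$. For $q\in(0,1)$, define a nested rule by $b_{-1}=1$ and

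$$
\mathcal A_t=\mathcal A(b_t),\qquad
b_t=\max\{b\in\Omega:\ b\le b_{t-1},\ Q_t(b)\ge q\}, \tag{4.1}
$$

where $\max\emptyset=0$. Thus the user lowers the radius just enough to keep a chance $q$ of feasibility.

**Theorem 4.2.** In the grid problem, in either setting, there is $c>0$ depending only on $k,h,\sigma$ with the following property. For every $J\ge1$ and $T\ge16$, there is $q$ such that, under the rule (4.1), every algorithm with budget $T$ has error probability at least

$$
\frac{c}{\log T\,\log\log T}\ \min\Big\{1,\ \frac{J}{\sqrt{T\log\log T}}\Big\}.
$$

For the Gaussian kernel, the upper and lower bounds meet.

**Corollary 4.1.** Consider the grid problem in the simulator setting, with Gaussian kernels for $f$ and $g$ and with $\xi$ fixed. Let $T^\ast$ be the least budget that permits error probability at most $\delta$ under every nested rule. There are constants $c,C>0$ such that, for all $J$ and all sufficiently small $\delta$,

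$$
\min\Big\{\frac{c\,(J/\delta)^2}{\log^3(J/\delta)},\ \exp\frac{c}{\delta\log(1/\delta)}\Big\}
\le T^\ast\le
\min\Big\{C\Big(\frac J\delta\Big)^2\log^3\frac J\delta,\ \exp\frac{C\log(1/\delta)}{\delta}\Big\}.
$$

Under exogenous rules, the budget $C\delta^{-2}\log^3(1/\delta)$ suffices.

In particular, the termination theorems of Inatsu et al. (2022) cannot be improved to a polynomial in $\log N$, $1/\xi$, $1/\delta$ and the information gain, whatever algorithm is used.

Next, we consider priors with slower learning curves. Put $\Lambda=1/(\xi\delta)$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=e^{\mathrm{tow}(i)}$, with noninteger arguments rounded down.

**Theorem 4.3.** Fix $p>2$, and consider the simulator setting with $\sigma=h=1$ and $\alpha=1/2$. There are $c,C>0$, depending only on $p$, such that for all $\xi,\delta\le c$ there exist two instances with $R\le1$ and $\rho\ge c/\log\Lambda$ that have the following properties.

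- **(a)** The first has $m(\eta)\le C\Lambda^{11}\eta^{-p}$ for $\eta\in(0,1)$. Under some nested rule, error probability at most $\delta$ requires budget at least $\exp(\exp(c\Lambda))$.
- **(b)** The second has $m(\eta)\le C\Lambda^{11}\exp(\eta^{-2})$ for $\eta\in(0,1)$. Under some nested rule, error probability at most $\delta$ requires budget at least $\mathrm{tow}(c\Lambda)$.

Conversely, on every instance satisfying these bounds on $R$, $\rho$ and $m$, Algorithm 1 has budget $\exp(\exp(O(\Lambda)))$ in case (a) and $\mathrm{tow}(O(\Lambda))$ in case (b).

Finally, the nesting condition cannot be dropped.

**Theorem 4.4.** In the grid problem, in either setting, fix $0<\epsilon<2(1-\alpha)$. There are a constant $c>0$, depending only on $k,h,\sigma$, and a rule whose sets are $L_1$ balls of radius $\epsilon$, such that every algorithm with budget $1\le T\le cJ^2$ has error probability at least $c$.

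Table 1 collects the results.

**Table 1.** Worst-case budget over all domain sizes in the simulator setting, for small $\xi$ and $\delta$. The exogenous column contains upper bounds only.

| Prior | Exogenous | Nested | Arbitrary |
|---|---|---|---|
| Gaussian kernel, $\xi$ fixed | $\delta^{-2+o(1)}$ | $\exp(\delta^{-1+o(1)})$ | unbounded |
| Class (a) | $\Lambda^{O(1)}$ | $\exp(\exp(\Theta(\Lambda)))$ | unbounded |
| Class (b) | $\exp(\Lambda^{O(1)})$ | $\mathrm{tow}(\Theta(\Lambda))$ | unbounded |

## 5. Conclusion

Allowing the ambiguity set to respond to observations of the constraint changes the complexity of the DRCC problem, even if the set only shrinks. A guarantee that covers such revisions must either depend polynomially on the domain size or grow superpolynomially in $1/\delta$, up to tower type.

The lower bounds do not apply to exogenous rules, which include those in the experiments of Inatsu et al. (2022). Two questions remain open. We have not determined the dependence on $\xi$ for the Gaussian kernel. For Matérn kernels, our bounds leave a gap between one and two exponentials.

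# Appendix

## A. Proofs

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. Unnumbered constants $c,C$ may change from line to line. The $\sigma$-field $\mathcal F_t$ is generated by the first $t$ trials and the algorithm's randomness. The posterior given $\mathcal F_t$ is the usual GP posterior for the realized inputs, regardless of how the algorithm chose them. If an algorithm stops before its budget $T$, we continue the trials arbitrarily so that all processes are defined up to time $T$.

For any event $E$ and any $\lambda>0$,

$$
\mathbb P\big(E\cap\{\exists t\le T:\ \mathbb P(E\mid\mathcal F_t)<\lambda\}\big)\le\lambda. \tag{A.1}
$$

This follows by conditioning at the first such $t$.

### A.1. Proof of Theorem 4.1

Define

$$
V(\mathcal A,\psi)=\max\{F_{\mathcal A}(x;f):\ G_{\mathcal A}(x;\psi)>\alpha\},
$$

with value $-\|f\|_\infty-1$ if the set is empty. The value $V$ does not decrease when $\psi$ increases or $\mathcal A$ shrinks. Given $f$, it lies in an interval of length $2\|f\|_\infty+1$.

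**A sufficient condition for correctness.** Suppose that both estimates have error at most $\eta$, that $\mathcal A'\subseteq\mathcal A$, and that

$$
V(\mathcal A',g)-V(\mathcal A,g-2\eta)+2\eta<\xi. \tag{A.2}
$$

We claim that $\mathrm{Sol}(\mathcal A,\eta)$ is correct for $\mathcal A'$. We have $g-2\eta\le\hat g-\eta\le g$. Hence a returned design $\hat x$ is feasible for $\mathcal A$, and therefore for $\mathcal A'$. It also satisfies

$$
F_{\mathcal A'}(\hat x;f)\ge F_{\mathcal A}(\hat x;f)\ge V(\mathcal A,g-2\eta)-2\eta>V(\mathcal A',g)-\xi .
$$

If the answer is "no solution", then $V(\mathcal A,g-2\eta)=-\|f\|_\infty-1$. Now (A.2) gives $V(\mathcal A',g)<-\|f\|_\infty$, so no design is feasible for $\mathcal A'$. This proves the claim.

**Part (ii).** Consider the run that performs all $K$ blocks. It is independent of $I$, and Algorithm 1 is its truncation. The increments $V(\mathcal A_{t_{j+1}},g)-V(\mathcal A_{t_j},g)$ are nonnegative and telescope. Thus

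$$
\mathbb E\big[V(\mathcal A_{t_{I+1}},g)-V(\mathcal A_{t_I},g)\big]\le(2R+1)/K. \tag{A.3}
$$

Fix $j$, let $s=2\eta_j/\rho$, and let $Y$ be the data of the first $t_j$ trials. Conditionally on $f$, compare the laws of $(g,Y)$ and $(g-su,Y)$. The first component is shifted by $-su$. Given the first component, each constraint observation is shifted by $su(x_t,w_t)$, and $|u|\le1$.

By the chain rule, the Kullback–Leibler divergence is at most $s^2(1+t_j/\sigma^2)/2$. By Pinsker's inequality and (3.1), the total variation distance is at most $1/K$. Since $\mathcal A_{t_j}$ is a function of $Y$ and $g-su\le g-2\eta_j$, we obtain

$$
\mathbb E\big[V(\mathcal A_{t_j},g)-V(\mathcal A_{t_j},g-2\eta_j)\big]\le(2R+1)/K. \tag{A.4}
$$

Take $j=I$. By Markov's inequality, each of the nonnegative differences in (A.3) and (A.4) exceeds $\xi/4$ with probability at most $\delta/3$. The estimates fail with probability at most $\eta_0\le\delta/3$. Outside these three events, (A.2) holds because $\eta_I\le\xi/12$.

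**Part (i).** Perform the first block and return $\mathrm{Sol}(\mathcal A_{t_1},\eta_0)$. The controllable inputs are fixed in advance, so $(f,\mathcal A_{t_1})$ is independent of $g$. The proof of (A.4) therefore applies to $\mathcal A_{t_1}$ and $\eta_0$, with divergence at most $s^2/2$. We conclude from (A.2) with $\mathcal A'=\mathcal A$.

**Part (iii).** Let $\eta=\min\{\xi/3,\rho\delta/(2N)\}$. Perform $m(\eta)$ trials and apply Definition 3.1 to the current set. Assumption 2.1 implies that each value of $g$ has standard deviation at least $\rho$. Hence some value lies in $(h,h+2\eta]$ with probability at most $N\eta/\rho\le\delta/2$. Otherwise $V(\mathcal A,g)=V(\mathcal A,g-2\eta)$ for all $\mathcal A$, and (A.2) holds with $\mathcal A'=\mathcal A$. The estimates fail with probability at most $\eta\le\delta/2$. ∎

### A.2. Proof of Theorem 4.2

Here $G_t\in\{0,1\}$, so exactly one answer is correct. Let

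$$
S=\{Q_t(b_t)\ge q\ \text{ and }\ G_t=0\ \text{ for all }t\le T\}.
$$

On $S$, returning the design is wrong. Whenever the algorithm returns "no solution" with $Q_\tau(b_\tau)\ge q$, its conditional error probability is at least $q$. Adding the two cases gives

$$
\mathbb P(\text{error})\ge q\,\mathbb P(S). \tag{A.5}
$$

To bound $\mathbb P(S)$, fix $w\in\Omega$ and $y\in[h-1,h]$. Let $\mathbb P_y$ be the law conditional on $g(w)=y$. Let $\mu_t$ and $\sigma_t^2$ be the ordinary posterior mean and variance of $g(w)$. Even if $g-g(w)k(\cdot,w)$ were revealed, each trial would add at most $1/\sigma^2$ to the posterior precision of $g(w)$. Hence

$$
1\le\sigma_t^{-2}\le1+T/\sigma^2. \tag{A.6}
$$

**Step 1: decreasing paths.** Let $L^2=\operatorname{Var}g'(0)$ and $E=\{g'<-1-L\text{ on }[0,1]\}$. We claim that $\mathbb P_y(E)\ge p_0$ for some $p_0>0$ independent of $w,y,J$.

Under $\mathbb P_y$, the path has the law of $g-g(w)k(\cdot,w)+yk(\cdot,w)$. The support of a centered Gaussian measure on a separable Banach space is the closure of its RKHS (van der Vaart and van Zanten, 2008). Thus the support of $g-g(w)k(\cdot,w)$ in $C^1[0,1]$ contains every function in the RKHS of $k$ that vanishes at $w$.

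One such function is $s\mapsto-(s-w)\chi(a(s-w))$, where $\chi$ is a real band-limited Schwartz function with $\chi(0)=1$. It belongs to the RKHS because the spectral density is bounded below on compact sets. For small $a>0$, its derivative is negative on $[0,1]$. Taking a large multiple shows that the open event $E$ has positive probability. By Fatou's lemma, this probability is lower semicontinuous in $(w,y)\in[0,1]\times[h-1,h]$. Compactness proves the claim.

By (A.1), with $\mathbb P_y$-probability at least $3p_0/4$, the event $E$ occurs and

$$
\mathbb P_y(E\mid\mathcal F_t)\ge p_0/4\quad\text{for all }t\le T. \tag{A.7}
$$

**Step 2: the posterior mean stays near $y$.** Put $v_t=\sigma_t^{-2}$ and $M_t=v_t(\mu_t-y)$. Given the past, the next input and $g(w)$, the next constraint observation $Y$ has law $\mathcal N(a+a'g(w),s^2)$ for known $a,a',s$. Bayes' formula gives

$$
v_{t+1}-v_t=a'^2/s^2,\qquad M_{t+1}-M_t=a'(Y-a-a'y)/s^2 .
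$$

Under $\mathbb P_y$, the increment of $M_t$ is therefore conditionally $\mathcal N(0,v_{t+1}-v_t)$. For each real $\lambda$, the process $\exp(\lambda M_t-\lambda^2v_t/2)$ is a martingale with initial value at most $e^{y^2/2}$.

Let $z\ge2$, and consider the values $\lambda=\pm z(1+1/z)^{-i}$ for integers $0\le i\le1+z\log(1+T/\sigma^2)$. Suppose that $|M_t|>z\sqrt{v_t}$. By (A.6), one of these values has the sign of $M_t$ and satisfies $|\lambda|\sqrt{v_t}\in[z-1,z]$. Its martingale is then at least $e^{(z^2-1)/2}$. The maximal inequality and a union bound give

$$
\mathbb P_y\big(\exists t\le T:\ |\mu_t-y|>z\sigma_t\big)\le C_0\,z\,e^{-z^2/2}\log T. \tag{A.8}
$$

Enlarging $C_0$ if necessary, choose $z\ge2$ so that the right side equals $p_0/4$. Then $z^2\le C\log\log T$. Define

$$
q=\frac{p_0}{4}\,\frac{\phi(z+2/z)}{z}\ \ge\ \frac{c}{z^2\log T},\qquad
\Delta=\min\Big\{\frac1J,\ \frac1{z\sqrt{1+T/\sigma^2}}\Big\}.
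$$

**Step 3: feasibility remains plausible.** Let $y\in(h-\Delta,h]$. With $\mathbb P_y$-probability at least $p_0/2$, the event $E$ occurs, (A.7) holds, and $|\mu_t-y|\le z\sigma_t$ for all $t\le T$. We show that then $Q_t(w)\ge q$ for all $t\le T$.

Take $y'\in(h,h+\sigma_t/z]$. By (A.6), we have $0\le y'-y\le2\sigma_t/z\le\sigma_t$. Given $\mathcal F_t$, changing the conditioning from $g(w)=y$ to $g(w)=y'$ translates the path by $(y'-y)k_t(\cdot,w)/\sigma_t^2$, where $k_t$ is the posterior kernel. By the Cauchy–Schwarz inequality, $|\partial_sk_t(s,w)|\le L\sigma_t$. The translation thus changes the derivative by at most $L$, and (A.7) yields

$$
\mathbb P\big(g\text{ is decreasing on }[0,1]\ \big|\ \mathcal F_t,\ g(w)=y'\big)\ge p_0/4 .
$$

A decreasing path with $g(w)>h$ makes the design feasible for $\mathcal A(w)$. The posterior density of $g(w)$ at $y'$ is at least $\phi(z+2/z)/\sigma_t$. Integrating over $y'$ gives $Q_t(w)\ge q$.

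**Step 4: summing over the grid.** Define

$$
B_w=E\cap\{h-\Delta<g(w)\le h\}\cap\{Q_t(w)\ge q\text{ for all }t\le T\}.
$$

Step 3 gives $\mathbb P(B_w)\ge\Delta\,\phi(|h|+1)\,p_0/2$. On $B_w$, induction in (4.1) shows that $b_t\ge w$ and $Q_t(b_t)\ge q$ for all $t\le T$. Since $g(w)\le h$, we have $B_w\subseteq S$.

On $E$, the values of $g$ at distinct grid points differ by more than $1/J\ge\Delta$. The events $B_w$ are therefore disjoint, and $\mathbb P(S)\ge cJ\Delta$. Substituting this into (A.5) proves the theorem. ∎

### A.3. Proof of Corollary 4.1

We first bound the learning curve for Gaussian kernels on any finite subset of a fixed box in $\mathbb R^d$. Choose each input to maximize the posterior variance. This choice does not depend on the observations. After $n$ trials, all posterior variances are at most $C\kappa_n/n$, where the maximum information gain satisfies $\kappa_n=O(\log^{d+1}n)$ (Srinivas et al., 2010, Lemmas 5.3 and 5.4 and Theorem 5). Do this once for $f$ and once for $g$.

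Take a $c\eta^2$-net of the domain, of size at most $(C/\eta)^{2d}$. Estimate each function by its posterior mean at the nearest net point. The Lipschitz constants of the paths have finite means. By Markov's inequality, for small $c$ the discretization error exceeds $\eta/2$ with probability at most $\eta/2$. A Gaussian union bound on the net now gives

$$
m(\eta)\le C\eta^{-2}\log^{d+2}(e/\eta).
$$

For $d=1$, parts (i) and (iii) of Theorem 4.1 give the two polynomial upper bounds.

For part (ii), set $s_j=\log(K(2+t_j))$. The recursion (3.1) gives $s_{j+1}\le s_j+C\log K+C\log s_j$. By induction, $s_j\le C'(j+1)\log K$ for $j\le K$. Hence $t_K\le\exp(CK\log K)$.

For the lower bound, apply Theorem 4.2 with $T=\max\{T^\ast,16\}$. It implies that

$$
\log T\log\log T\ge c/\delta
\qquad\text{or}\qquad
T(\log T)^2(\log\log T)^3\ge c^2J^2/\delta^2 .
$$

For small $\delta$, either inequality forces $T>16$, so $T=T^\ast$. Solving the inequalities gives the stated bound. ∎

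### A.4. Proof of Theorem 4.3

We use the following consequence of the Mills ratio bounds. For $z\ge2$ and $-1\le s\le7$,

$$
c\,\bar\Phi(z)\le\bar\Phi(z+s/z)\le C\,\bar\Phi(z). \tag{A.9}
$$

**Step 1: parameters.** Let

$$
q=C_1\delta,\qquad M=\lfloor1/\xi\rfloor,\qquad H=\lfloor c_1M/q\rfloor ,
$$

where the absolute constants $C_1\ge1$ and $c_1\le1$ are fixed below. For small $\xi$ and $\delta$, we have $c\Lambda\le H\le\Lambda$.

Set $D_1=\lceil\Lambda^8\rceil$, $a_1=1$ and $a_{j+1}=a_jD_j^{-1/8}$. With $\gamma=(p-2)/2$, define

$$
D_{j+1}=\lceil D_1a_{j+1}^{-\gamma}\rceil\ \text{ in case (a)},\qquad
D_{j+1}=\lfloor\exp(D_j^{1/8})\rfloor\ \text{ in case (b)}.
$$

In case (a), $D_{j+1}\le2D_j^{1+\gamma/8}$. Thus, for large $\Lambda$, both sequences are nondecreasing and satisfy $\log D_{j+1}\le D_j^{1/8}$.

In case (a), $1/a_2\ge e$ and $1/a_{j+1}\ge(1/a_j)^{1+\gamma/8}$, so $D_H/2\ge\exp(\exp(c\Lambda))$. In case (b), the numbers $y_j=D_j^{1/8}/16$ satisfy $y_{j+1}\ge e^{y_j}$, so $D_H/2\ge\mathrm{tow}(c\Lambda)$. We will show that every budget $T<D_H/2$ is insufficient.

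Define $z_j$ by $D_j\bar\Phi(z_j)=q$. For large $\Lambda$,

$$
4\le\log D_j\le z_j^2\le4\log D_j .
$$

Put $\varepsilon_j=a_j/z_j$ and $\rho=1/(4z_1^2)$.

**Step 2: the instance.** The designs are divided into *cells* $(\ell,j)$, with *row* $1\le\ell\le M$ and *level* $1\le j\le H$. A cell of level $j$ contains $D_j$ designs.

Let $\Gamma$ be a finite grid in $[\rho,1/2]$ that contains $\rho$ and has mesh at most $\min_ja_j/(8z_j^2)$. Each cell $B$ has its own environments $\Omega_B=\{B\}\times(\Gamma\cup\{\bot\})$, and $\Omega$ is their disjoint union.

Let $\theta$, $\theta_f$ and $(Z_x)_{x\in\mathcal X}$ be independent standard normal variables. For $x$ in the cell $B=(\ell,j)$, define

$$
f(x,w)=\frac{\ell}{M}\theta_f,\qquad
g(x,w)=\begin{cases}
v\theta+\varepsilon_jZ_x,&w=(B,v),\ v\in\Gamma,\\
\theta/8,&w=(B,\bot),\\
\theta/2,&w\notin\Omega_B .
\end{cases}
$$

The variances and $R$ are at most one. The coefficient of $\theta$ is a function satisfying Assumption 2.1, and $\rho\ge c/\log\Lambda$. A trial at $(x,(B,v))$ with $x\in B$ and $v\in\Gamma$ is called a *probe* of $x$.

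**Step 3: the learning curve.** Let $L_\eta=\log(e/\eta)$, and call level $j$ *negligible* if $a_j\le\eta/(12L_\eta)$. At such a level,

$$
\mathbb P\big(\max_x\varepsilon_j|Z_x|>\eta/4\big)
\le2MD_j\exp\Big(-\frac{\eta^2z_j^2}{32a_j^2}\Big)\le2MD_j^{-3L_\eta}.
$$

Since $2MH\le D_1$, these probabilities sum to at most $\eta/2$.

At negligible levels, estimate $\varepsilon_jZ_x$ by zero. By averaging repeated trials, estimate $\theta$, $\theta_f$ and one probe value of every remaining design to accuracy $\eta/4$. These estimates determine $f$ and $g$ to accuracy $\eta$. Therefore

$$
m(\eta)\le CN_\eta\,\eta^{-2}\log(eN_\eta/\eta),\qquad
N_\eta=\Lambda^2\max\{D_j:\ a_j>\eta/(12L_\eta)\}.
$$

In case (a), the maximum is at most $2D_1(12L_\eta/\eta)^\gamma$. In case (b), $\log D_j\le1/a_j$ for $j\ge2$, so it is at most $D_1+e^{12L_\eta/\eta}$. These give the asserted bounds on $m$.

**Step 4: the update rule.** The set $\mathcal A_t$ consists of all distributions on a shrinking subset $S_t\subseteq\Omega$. Equivalently, it is the Kullback–Leibler ball of radius $\log|\Omega|$ around the uniform distribution on $S_t$. We start from all of $\Omega$. To *open* a cell $B$ of level $j$ is to delete every element of $\Omega_B$ except $(B,v_j)$, where $v_j\in\Gamma$ is specified below.

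Let $E=\{3\le\theta\le4,\ \theta_f\ge1\}$, $p_1=\mathbb P(E)$ and $\mathbb P'=\mathbb P(\cdot\mid E)$. We always have $G_t(x)\in\{0,1\}$. On $E$, designs in unopened cells are infeasible. A design in an opened cell of level $j$ is feasible exactly when

$$
Z_x>(1-v_j\theta)/\varepsilon_j. \tag{A.10}
$$

A design of level $j$ is *heavy* if it has been probed at least $a_j^{-2}$ times, and *light* otherwise. Level $j$ is *spent* once at least $D_j/2$ of its designs, counted over all rows, are heavy.

The rule maintains a current cell $(\ell,j)$. It begins by opening $(1,1)$ with $v_1=\rho$. At time zero and after each trial, it repeats the following moves until neither applies.

- **Level move.** If level $j$ is spent, let $\hat\theta$ be the posterior mean of $\theta$ under $\mathbb P$, clipped to $[3,4]$. Let $v_{j+1}$ be the point of $\Gamma$ nearest to $(1-a_{j+1})/\hat\theta$. Move to $(\ell,j+1)$ and open it.
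- **Row move.** Otherwise, if $\mathbb P'(\text{row }\ell\text{ contains a feasible design}\mid\mathcal F_t)>1-q$, move to $(\ell+1,j)$ and open it.

If a move would leave the array of cells, the rule *gives up* and makes no further changes. This is a nested rule. When $T<D_H/2$, level $H$ is never spent, so only a row move can make the rule give up.

**Step 5: calibration.** Call level $j$ *calibrated* if $|v_j\theta-(1-a_j)|\le a_j/z_j^2$. In that case the threshold in (A.10) lies within $1/z_j$ of $z_j$. On $E$, level 1 is calibrated by the choice of $\rho$.

The average of the $n\ge a_j^{-2}$ probes of a heavy design measures $\theta$ with precision at least $\rho^2/(\varepsilon_j^2+1/n)\ge\rho^2/(2a_j^2)$. Precisions from different designs add. At a move from level $j$ to level $j+1$, the posterior variance of $\theta$ is therefore at most $4a_j^2/(\rho^2D_j)$.

On $E$, the new level is calibrated whenever $|\hat\theta-\theta|\le a_{j+1}/z_{j+1}^2$, and clipping does not increase this error. By Chebyshev's inequality, the $\mathbb P'$-probability that level $j+1$ is reached but is not calibrated is at most

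$$
\frac1{p_1}\cdot\frac{4a_j^2z_{j+1}^4}{\rho^2D_ja_{j+1}^2}
=\frac{64z_1^4z_{j+1}^4}{p_1D_j^{3/4}}\le CD_j^{-1/4}\le C\Lambda^{-2}.
$$

Hence all levels that are reached are calibrated, except with $\mathbb P'$-probability $C/\Lambda$.

**Step 6: the rule rarely gives up.** If the rule gives up, a row move has been triggered in each of the $M$ rows. Call such a move *false* if its row contains no feasible design at that time. Each row has a false move with $\mathbb P'$-probability at most $q$. By Markov's inequality, at least $M/2$ moves are false with probability at most $2q$.

Call a cell of level $j$ *marked* if it contains a design with $Z_x>z_j-1/z_j$. By (A.9), cells are marked independently, each with probability at most $Cq$.

Suppose that the rule gives up, all levels reached are calibrated, and fewer than $M/2$ moves are false. Then there are $r=\lceil M/2\rceil$ marked cells with strictly increasing rows and nondecreasing levels. The probability that such cells exist is at most

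$$
\binom Mr\binom{H+r-1}{r}(Cq)^r\le\big(4eCq(H/r+1)\big)^r\le\big(4eC(2c_1+q)\big)^r .
$$

For sufficiently small $c_1$ and $\delta$, this is at most $1/10$.

**Step 7: light designs remain uncertain.** Assign an independent noise variable in advance to each possible probe of each design. Once $\theta$ is known, the probes of $x$ amount to observations of $\varepsilon_jZ_x$ with unit noise. Let $\mu_{x,n}$ be the conditional mean of $Z_x$ given the first $n$ such observations.

For $n<a_j^{-2}$, we have $n\varepsilon_j^2\le z_j^{-2}$. In this range, the martingale $\mu_{x,n}$ has variance at most $z_j^{-2}$, and the conditional variance of $Z_x$ is at least $(1+z_j^{-2})^{-1}$.

Call $x$ *misleading* if $\mu_{x,n}<-4/z_j$ for some $n<a_j^{-2}$. By the maximal inequality, this has probability at most $1/16$, independently over $x$. By Chebyshev's inequality, a given cell has more than $D_j/4$ misleading designs with probability at most $2/D_j$. The probability that any cell does is at most $2\Lambda^2/D_1$.

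Let $(\ell,j)$ be the current cell at the stopping time $\tau$. Let $S$ be the event that, at time $\tau$:

- the rule has not given up;
- level $j$ is calibrated;
- the current cell contains at least $D_j/4$ light designs whose current conditional mean is at least $-4/z_j$.

If the rule has not given up, the current level is not spent, so more than half of the current cell is light. Steps 5 and 6 and the preceding bound therefore give $\mathbb P'(S)\ge1/2$ for small $\xi$ and $\delta$.

The event $S$ is determined by $\mathcal F_\tau$, $\theta$ and $\theta_f$. Given these, the likelihood factorizes over designs, so the $Z_x$ are independent normal variables with the means and variances described above. On $S\cap E$, each of the light designs in the definition of $S$ is feasible with conditional probability at least

$$
\bar\Phi\Big((z_j+5/z_j)\sqrt{1+z_j^{-2}}\Big)\ge\bar\Phi(z_j+7/z_j)\ge cq/D_j .
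$$

Consequently, row $\ell$ contains a feasible design with conditional probability at least $c_2q$, for an absolute constant $c_2\in(0,1]$.

**Step 8: the error probability.** Suppose that the answer is not a design in row $\ell$. On $E$, it is wrong whenever row $\ell$ contains a feasible design. Indeed, "no solution" is then false, lower rows lose at least $1/M\ge\xi$ in objective value, and higher rows are unopened. On $S\cap E$, Step 7 shows that this happens with conditional probability at least $c_2q$.

Suppose instead that the answer is in row $\ell$ and the rule has not given up. No row move applies at time $\tau$. Hence, under $\mathbb P'$ and given $\mathcal F_\tau$, the whole row is infeasible with probability at least $q$.

Adding the two cases gives

$$
\mathbb P(\text{error})\ge p_1c_2\,q\,\mathbb P'(S)\ge p_1c_2C_1\delta/2 .
$$

Choosing $C_1=4/(p_1c_2)$ makes this larger than $\delta$, which proves the lower bounds.

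**Step 9: the converse.** Under the stated bounds on $R$ and $\rho$, we have $K=O(\Lambda)$ and $\eta_j^{-2}\le\Lambda^C(1+t_j)$. In case (a), the recursion (3.1) gives

$$
\log(1+t_{j+1})\le\tfrac p2\log(1+t_j)+C\log\Lambda ,
$$

so $t_K\le\exp(\exp(O(\Lambda)))$. In case (b), it gives $1+t_{j+1}\le\exp(\Lambda^C(1+t_j))$. For large $\Lambda$, the numbers $s_j=\max\{\Lambda,1+t_j\}$ therefore satisfy $s_{j+1}\le\exp(\exp(s_j))$. Hence $t_K\le\mathrm{tow}(O(\Lambda))$. ∎

### A.5. Proof of Theorem 4.4

Let $U_t(w)=\mathbb P(g(w)>h\mid\mathcal F_t)$. The rule centers the $L_1$ ball at the point mass on a minimizer $w_t^\ast$ of $|U_t(w)-1/2|$. If $g(w_t^\ast)>h$, then $G_t\ge1-\epsilon/2>\alpha$. Otherwise $G_t=0$. Hence the conditional error probability of either answer is at least $\min\{U_t(w_t^\ast),1-U_t(w_t^\ast)\}$.

Put $\lambda=\mathbb P(g(0)>h\ge g(1))/4$, which lies in $(0,1/4]$. By two applications of (A.1), with probability at least $2\lambda$ we have $U_t(0)\ge\lambda$ and $U_t(1)\le1-\lambda$ for all $t\le T$.

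Choose $L_1$ with $\mathbb P(\|g'\|_\infty>L_1)\le\lambda/4$, where the norm is taken over $[0,1]$. By the maximal inequality, the posterior probability of this event stays at most $1/4$ for all $t$, except with probability $\lambda$. Thus all these properties hold together with probability at least $\lambda$.

On that event, (A.6) shows that neighboring grid points $w,w'$ satisfy

$$
|U_t(w)-U_t(w')|\le\frac14+\mathbb P\Big(|g(w)-h|\le\frac{L_1}J\ \Big|\ \mathcal F_t\Big)
\le\frac14+\frac{L_1\sqrt{1+T/\sigma^2}}{J}\le\frac12,
$$

provided that $1\le T\le cJ^2$ with $c$ small. The first grid point with $U_t(w)\le1-\lambda$ therefore also has $U_t(w)\ge\lambda$. It follows that $U_t(w_t^\ast)\in[\lambda,1-\lambda]$ for all $t\le T$, and the error probability is at least $\lambda^2$. ∎
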